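# How Much May a Bayesian Agent Know? Replication-proof Bandits with Asymmetric Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Esmaeili and Hajiaghayi study bandit mechanisms under which a Bayesian agent has no reason to register copies of its arms. They assume that all arms of an agent share one prior, and leave asymmetric priors open. We determine, up to logarithmic factors, how much asymmetry can be tolerated when agents may omit arms as well as copy them.

Call a prior $\Lambda$-balanced if exchanging two means at distance $\delta$ changes the likelihood by a factor of at most $e^{\Lambda\delta}$. Fix $n\ge2$ agents and a known bound $L\ge3$ on the number of arms per agent. Let the means lie in $[1/4,1]$, and let the known horizon $T$ be large. For $\Lambda\le\sqrt T/(72L\ln^3T)$, we give an algorithm with regret $O(\sqrt T\ln^2T)$ under which truthful registration is dominant for every $\Lambda$-balanced prior that meets a mild nondegeneracy condition. For $\Lambda\ge72\sqrt T\ln^{3/2}T$, every algorithm with this incentive property has linear regret. In the second regime we also find the optimal trade-off: at regret $R$ with $196\sqrt{nLT}\le R\le T/64$, the smallest achievable worst-case gain from manipulation is $\widetilde\Theta(T^{3/2}/R)$.

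## 1 Introduction

Content platforms use multi-armed bandit algorithms to decide what to show. The arms are supplied by creators, who receive a share of the reward that their arms generate. A creator can submit one item several times, and the platform may be unable to tell the copies from new items.

Shin, Lee and Ok (2022) introduced this problem for agents who know the mean rewards of their arms. In their mechanism such an agent registers only its best arm. Shin, Esmaeili and Hajiaghayi (2025), henceforth SEH, consider agents who know only a prior. Any arm may now turn out to be the best, so they ask that registering every original arm exactly once be a dominant strategy. They propose a hierarchical explore-then-commit algorithm with regret $O(nL^3\sqrt{T\ln T}/\Delta^3)$, for discrete priors with a known minimum gap $\Delta$.

In SEH the means of an agent's arms are i.i.d., so the agent has no opinion about which arm is better. Creators usually do have such an opinion. Appendix C of SEH poses the extension to arms with different priors as an open direction. Their method averages over permutations of the arms, which is no longer possible when some permutations are more likely than others.

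We locate the limit of this extension. Our asymmetry parameter $\Lambda$ can be read as follows: the agent cannot confidently order two arms whose means differ by much less than $1/\Lambda$. The platform, with $T$ samples, cannot order two arms whose means differ by much less than $1/\sqrt T$. With at least two agents, replication-proof learning is possible essentially until these two resolutions meet.

**Outline of the paper.** Section 2 gives the model, and Section 3 shows why a new algorithm is needed. Section 4 treats a single agent. Section 5 contains the main results. Related work is discussed in Appendix A, and the deferred proofs are in Appendices B–F.

### 1.1 Contributions and techniques

Throughout, $n$ and $L$ are fixed, $T$ is large, the means lie in $[1/4,1]$, and agents may both omit and replicate arms. The obstruction is easiest to see for an agent who knows its means exactly.

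**Example 1.** Fix the other agents. Let $f(z_1,z_2,z_3)$ be the payoff of an agent who registers three Bernoulli arms with these means. An agent whose originals have means $(y,y,x)$ can register $(y,x,x)$ by replacing its second arm with a copy of the third. An agent with $(y,x,x)$ can likewise register $(y,y,x)$. If neither gains, then $f(y,y,x)=f(y,x,x)$.

Since $f$ is a polynomial, we may differentiate at $y=x$, which gives $\partial_2f(x,x,x)=0$. The other two partial derivatives vanish in the same way. So $f(x,x,x)$ does not depend on $x$, and the agent earns as much when all its arms are bad as when all are good.

For i.i.d. priors neither agent in the example exists. This raises the following question.

> *How much may an agent know about the order of its own arms before replication-proofness rules out learning?*

For $n\ge2$ and $L\ge3$ the answer is as follows. Exact truthfulness refers to priors that are nondegenerate in the sense of Definition 2.

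| Asymmetry | Exact truthfulness | Least gain from manipulation at regret $R$ |
|---|---|---|
| $\Lambda\le\sqrt T/(72L\ln^3T)$ | regret $O(\sqrt T\ln^2T)$ is achievable | $0$, already for some $R=O(\sqrt T\ln^2T)$ |
| $\Lambda\ge72\sqrt T\ln^{3/2}T$ | regret exceeds $T/64$ | $\widetilde\Theta(T^{3/2}/R)$, for $196\sqrt{nLT}\le R\le T/64$ |

Above the threshold, therefore, any algorithm with regret $O(\sqrt T)$ lets some agent gain $\Omega(T/\sqrt{\ln T})$. The best simultaneous bound on regret and gain is $\widetilde\Theta(T^{3/4})$. The positive result needs a second agent: with a single agent and $L\ge2$, exact truthfulness already fails for $\Lambda>384\ln T$, whatever the regret.

The main lower bound is a quantitative form of Example 1. The payoff of any $T$-round algorithm is close to a polynomial of degree $O(\ln T)$ on intervals of length about $T^{-1/2}$. Incentive constraints at gaps that the agent can resolve therefore control the derivative at a tie.

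The algorithm has three ingredients.

1. Each registered arm is weighted by the inverse of its total similarity to its owner's arms. Copies then have a non-negligible effect only among arms with nearly equal means, where the prior is nearly symmetric.
2. Exponential weights with a random learning rate, together with a small transfer of pulls between agents, makes each payoff concave in these weights.
3. A sampling procedure realizes this allocation up to error $O(T^{-5})$ in the expected pull counts, exploration included.

## 2 Model

There are $n$ agents and a principal. Agent $i$ owns $l_i\in\{1,\dots,L\}$ original arms. Each arm has a reward distribution on $[0,1]$ with mean in $[1/4,1]$. Our upper bounds allow any such distributions, and our lower bounds use only Bernoulli rewards. Constants in $O(\cdot)$ depend only on $n$ and $L$. All results assume that $T$ is sufficiently large in terms of $n$ and $L$.

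**Bayesian agents.** The mean vector $\mu=(\mu_1,\dots,\mu_l)$ of an agent is drawn from a prior known to that agent, independently across agents. Write $\mu^{ab}$ for $\mu$ with coordinates $a$ and $b$ exchanged.

**Definition 1 (Balanced prior).** A prior is *$\Lambda$-balanced* if, for all $a\ne b$ and all measurable $\varphi\ge0$,
$$\mathbb E[\varphi(\mu^{ab})]\le\mathbb E\big[e^{\Lambda|\mu_a-\mu_b|}\varphi(\mu)\big].$$

The i.i.d. priors of SEH are $0$-balanced. Independent means with densities $f_a$ on a common support are $\Lambda$-balanced if every $\ln(f_a/f_b)$ is $\Lambda$-Lipschitz. Independent means on a common $\Delta$-separated support, with all masses at least $p$, are $(2/\Delta)\ln(1/p)$-balanced.

**Definition 2 (Nondegenerate prior).** A prior is *nondegenerate* if, for each arm $a$, with probability at least $T^{-2}$ we have $|\mu_a-\mu_b|\ge1/T$ for all $b\ne a$.

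This excludes only an "original" that almost always has virtually the same mean as another original.

**Agent's strategy.** A strategy is a nonempty finite list $S_i$ of the agent's originals, with repetitions allowed. Its entries are called *slots*. A slot $s$ has the reward distribution of its original, and we write $z_s$ for its mean. The truthful strategy lists each original once, in order.

A list may omit originals. Shin, Lee and Ok allow this explicitly. SEH discuss omission when they define regret, although their proofs compare only lists that keep every original. Our lower bounds rely on omission being allowed.

**Mechanism procedure and payoff.** The principal commits to a randomized algorithm, the agents submit their lists, and the means are drawn. The algorithm then pulls one slot in each of $T$ rounds, receiving an independent reward from that slot. An agent's payoff is the expected total reward of its slots. We normalize the agent's fixed share to one.

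**Information and desiderata.** The principal knows $n$, $L$, $T$ and the owner of each slot. It does not know the priors or which slots are copies.

**Definition 3 (Replication-proof).** An algorithm is *$(\Lambda,\varepsilon)$-replication-proof* if no agent with a nondegenerate $\Lambda$-balanced prior can gain more than $\varepsilon$ over its truthful payoff, whatever the lists and realized means of the others. When $\varepsilon=0$ we call it *$\Lambda$-replication-proof*.

**Definition 4 (Regret).** An algorithm has *regret at most $R$* if, under truthful lists and for every realization of the means, its expected total reward is at least $T\mu^*-R$. Here $\mu^*$ is the largest mean of any original.

## 3 Failure of Existing Algorithms

SEH show that the hierarchical UCB algorithm of Shin, Lee and Ok can be manipulated by Bayesian agents. Their own algorithm, H-ETC, first selects each agent $M$ times. Under truthful lists this is long enough to sample every arm. Afterwards it follows the agent with the highest average reward. This rule can reward omission even without asymmetry.

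**Proposition 1.** *For H-ETC with two agents, uniform tie-breaking and $M=o(T)$, there is an i.i.d. prior under which omitting an arm gains at least $T/8-o(T)$.*

*Proof.* Let rewards be deterministic. Agent 2 has one arm of mean $1$. Agent 1 has two arms with means i.i.d. uniform on $\{1/2,1\}$. After exploration, agent 1 receives half of the rounds in expectation if its average is $1$, and none otherwise. Its average is $1$ with probability $1/4$ if it is truthful, and with probability $1/2$ if it lists only its first arm. ∎

## 4 Warm-up: Single-agent Setting

Both lower bounds use priors that almost reveal the means.

**Lemma 1.** *Let $l\in\{2,3\}$, and let $z\in\{x,y\}^l$ contain both values, where $|x-y|\ge\max\{1/T,\,2\ln T/\Lambda\}$. Under a $(\Lambda,\varepsilon)$-replication-proof algorithm, an agent with Bernoulli arms of means $z$ gains at most $\varepsilon+2l$ from any list.*

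*Proof.* Independently for each $a$, let $\mu_a=z_a$ with probability $1-1/T$, and let $\mu_a$ be the other value in $\{x,y\}$ otherwise. Exchanging two unequal coordinates changes the probability by a factor of at most $T^2\le e^{\Lambda|x-y|}$. So this prior is $\Lambda$-balanced.

Each arm differs from all the others either in $z$ or after one coordinate of $z$ is flipped. The corresponding vector has probability at least $T^{-1}(1-1/T)^2\ge T^{-2}$, so the prior is nondegenerate.

The gain of a fixed list, as a function of $\mu$, lies in $[-T,T]$ and has expectation at most $\varepsilon$. Since $\Pr[\mu\ne z]\le l/T$, its value at $z$ is at most $\varepsilon+2l$. ∎

A lone agent who is confident about its better arm saves the cost of exploration by omitting the other arm.

**Theorem 1.** *Let $n=1$, $L\ge2$ and $\Lambda\ge8\ln T$. Every $(\Lambda,\varepsilon)$-replication-proof algorithm satisfies*
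$$\varepsilon\ge\min\Big\{\frac{\Lambda}{96\ln T},\frac{\sqrt T}{48}\Big\}-4 .$$
*In particular, no algorithm is $\Lambda$-replication-proof for $\Lambda>384\ln T$.*

The proof is in Appendix B. With a second agent this obstruction disappears, because the principal can refund exploration with pulls taken from the rival.

## 5 Multi-agent Replication-proofness

### 5.1 Above the threshold

**Theorem 2.** *Let $n\ge2$, $L\ge3$ and $\Lambda\ge72\sqrt T\ln^{3/2}T$. If a $(\Lambda,\varepsilon)$-replication-proof algorithm has regret at most $R$, where $0<R\le T/64$, then*
$$(\varepsilon+7)\,R\ \ge\ \frac{T^{3/2}}{1536\sqrt{\ln T}} .$$
*In particular, every $\Lambda$-replication-proof algorithm has regret greater than $T/64$.*

*Proof sketch.* Low regret forces some partial derivative of the payoff in Example 1 to be $\Omega(T^2/R)$ at some tie. Lemma 1 and Bernstein's inequality for polynomials bound the same derivative by $O((\varepsilon+1)\sqrt{T\ln T})$. The full proof is in Appendix C.

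**Discussion 1.** The proof uses independent two-point priors and lists of exactly three slots. The bound therefore persists if the principal knows the number of originals, or charges a fee that depends on the length of the list.

The trade-off is tight up to logarithmic factors, even against fully informed agents.

**Theorem 3.** *Let $n\ge2$ and $196\sqrt{nLT}\le R\le T$. There is an algorithm with regret at most $R$ under which, for every realization of the means and all lists of the others, an agent gains $O(T^{3/2}\ln T/R)$ from any list.*

The algorithm adds a random offset to each agent's rewards and runs a minimax-optimal bandit algorithm. See Appendix D.

### 5.2 Below the threshold

**Theorem 4.** *Let $n\ge2$ and $\Lambda\le\sqrt T/(72L\ln^3T)$. There is a $\Lambda$-replication-proof algorithm, depending only on $n$, $L$ and $T$, with regret $O(\sqrt T\ln^2T)$. Under a degenerate $\Lambda$-balanced prior, no list gains more than $T^{-4}$.*

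The algorithm keeps the first $L$ entries of each list and shuffles them uniformly. From now on $S_i$ denotes the retained list. An agent's strategy then matters only through the vector $w$ that counts the retained copies of each original. We have $1\le|w|:=\sum_aw_a\le L$, and the truthful vector is $\mathbf 1$.

**The allocation rule.** We first specify, as a function of the unknown means, the fraction of rounds that each slot should receive. Put
$$\sigma=\frac{\ln^2T}{\sqrt T},\qquad q=16nL\sigma,\qquad\kappa(t)=\frac1{\cosh(t/\sigma)} .$$
For $s\in S_i$ and $\eta\in[0,1/\sigma]$, define
$$\theta_s=\frac1{\sum_{s'\in S_i}\kappa(z_s-z_{s'})},\qquad Z_i(\eta)=\sum_{s\in S_i}\theta_se^{\eta z_s},\qquad Z=\sum_iZ_i,\qquad p^\eta_s=\frac{\theta_se^{\eta z_s}}{Z(\eta)} .$$
We have $\theta_s\in[1/|S_i|,1]$. Hence $D_i:=Z_i(0)$ lies in $[1,L]$. It is a smoothed count of the distinct means in $S_i$.

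The transfer rule pays agent $i$ for this count. Let
$$\phi_i=1+\ln D_i-T^{-5}|S_i|,\qquad\beta_s=\frac{\theta_s\phi_i}{8LD_iz_s},\qquad B_i=\sum_{s\in S_i}\beta_s .$$
Then $\phi_i\in[1/2,L]$, $\beta_s\ge1/(16L^3)$ and $B_i\le1/2$. The last bound uses $z_s\ge1/4$. With agent indices taken modulo $n$, set
$$p^{\rm tr}_s=\frac1n\Big(\beta_s+(1-B_{i-1})\,\sigma\int_0^{1/\sigma}\frac{\theta_se^{\eta z_s}}{Z_i(\eta)}\,d\eta\Big),\qquad s\in S_i .$$
Thus each agent is paid from its own pool of rounds, and the rest of that pool goes to the next agent. The target allocation is the probability vector
$$p=(1-q)\,\sigma\int_0^{1/\sigma}p^\eta\,d\eta+q\,p^{\rm tr}.\tag{1}$$

Fix an agent $i$ with $l$ originals, and fix the lists and means of the others. Let $V(w)=\sum_{s\in S_i}z_sp_s$ be its reward per round under (1). This is a function of $\mu$.

**Lemma 2 (Incentives).** *For a $\Lambda$-balanced prior with $\Lambda$ as in Theorem 4,*
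$$\mathbb E[V(\mathbf 1)-V(w)]\ \ge\ 2\sigma T^{-5}(|w|-l)-O(T^{-6}).$$
*If the prior is nondegenerate and some $w_a=0$, then $T^{-4}$ may be added to the right side.*

**Lemma 3 (Implementation).** *There is a bandit algorithm that, for all lists of at most $L$ slots each and all admissible reward distributions, pulls each slot $s$ an expected $Tp_s+O(T^{-5})$ times.*

These lemmas are proved in Appendices E and F.

*Proof of Theorem 4.* By Lemma 3, the payoff from $w$ is $T(\mathbb EV(w)+O(T^{-6}))$. A list with $w=\mathbf 1$ has exactly the truthful payoff, because of the shuffle. For $w\ne\mathbf 1$, Lemma 2 gives the following.

- If no original is omitted, then $|w|>l$. The agent loses at least $T(2\sigma T^{-5}-O(T^{-6}))>0$.
- If an original is omitted and the prior is nondegenerate, it loses at least $T(T^{-4}-2L\sigma T^{-5}-O(T^{-6}))>0$.
- In every case it gains at most $T(2L\sigma T^{-5}+O(T^{-6}))\le T^{-4}$.

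For the regret, note that $\sum_sz_sp^\eta_s=Z'(\eta)/Z(\eta)$. Under truthful lists, $Z(1/\sigma)\ge e^{\mu^*/\sigma}/L$ and $Z(0)\le nL$. Therefore
$$\sum_sz_sp_s\ge(1-q)\,\sigma\ln\frac{Z(1/\sigma)}{Z(0)}\ge\mu^*-q-\sigma\ln(nL^2).$$
By Lemma 3 the regret is $O(T\sigma)$. ∎

**Discussion 2.** Theorem 4 needs neither discrete priors nor a known gap, and it allows correlation among an agent's arms. On the other hand, it assumes that the means are bounded away from zero, which SEH do not. We use this assumption because transfers are made in pulls, and pulls are worthless to an agent whose arms yield nothing.

## 6 Conclusion

When agents can omit and replicate arms, with $n\ge2$, $L\ge3$ and means in $[1/4,1]$, replication-proof learning extends to nondegenerate asymmetric priors up to $\Lambda=\widetilde\Theta(\sqrt T)$. Below this level, truthfulness costs at most logarithmic factors in regret. Above it, exact truthfulness forces linear regret, and approximate truthfulness obeys the trade-off $\varepsilon R=\widetilde\Theta(T^{3/2})$. We have not settled the logarithmic window between the two regimes, the dependence on $n$ and $L$, the case $L=2$ above the threshold, or the positive result for means near zero.

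## Appendix A. Related Works

The closest works are SEH and Shin, Lee and Ok (2022). The latter obtain logarithmic regret with fully informed agents. This does not conflict with Theorem 2, since their dominant strategy omits all but the best arm. We follow SEH in asking for every original to be registered.

Other work on strategic arms concerns the manipulation of rewards (Braverman et al., 2019; Feng et al., 2020). Babaioff et al. (2014) prove regret lower bounds for deterministic truthful pay-per-click auctions, where the private information is a bid.

Several of our tools come from earlier work.

- The quantity $D_i$ is the order-zero similarity-sensitive diversity of Leinster and Cobbold (2012).
- Berriaud and Wattenhofer (2025) study clone-robust weights for points in a known metric space. They exhibit a conflict among continuity requirements near coinciding points, similar in spirit to Example 1.
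- Integrating $Z'/Z$ is the continuous form of the potential argument for exponential weights (Freund and Schapire, 1997).
- Dughmi et al. (2017) obtain exact incentive compatibility by sampling from exponential weights with only sample access to the means. In their setting the samples do not enter the payoffs. Here they do, so Lemma 3 must also cancel its own exploration.
- Lemma 3 uses successive elimination (Even-Dar et al., 2006) and a Taylor-series estimator of the kind studied by Blanchet et al. (2015).
- The proof of Theorem 2 is a form of the polynomial method (Nisan and Szegedy, 1994). Adding noise to obtain approximate truthfulness, as in Theorem 3, is familiar from McSherry and Talwar (2007).

## Appendix B. Proof of Theorem 1

Let $\delta=\max\{2\ln T/\Lambda,\,T^{-1/2}\}\le1/4$. Consider the Bernoulli instances $(\frac12+\delta,\frac12)$ and $(\frac12,\frac12+\delta)$.

Each pull contributes at most $6\delta^2$ to the KL divergence between the two histories. By Pinsker's inequality, the histories before round $t$ are within total variation distance $1/2$ whenever $t-1\le1/(12\delta^2)$. In each such round, the two probabilities of pulling the worse arm sum to at least $1/2$.

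There are at least $1/(12\delta^2)$ such rounds, so one instance has regret at least $1/(48\delta)$. On that instance, listing only the better arm gains exactly the regret. Lemma 1 gives $\varepsilon+4\ge1/(48\delta)$. ∎

## Appendix C. Proof of Theorem 2

Give every agent other than agent 1 a single Bernoulli arm of mean $1/2$. Let $f(z_1,z_2,z_3)$ be the payoff of agent 1 when it lists three Bernoulli slots with these means.

**A large derivative.** Put $\gamma=8R/T\le1/8$. Suppose that agent 1 is truthful and its three means are equal. If they equal $\frac12+\gamma$, its rivals receive at most $R/\gamma=T/8$ expected pulls, so its payoff is at least $7T/16$. If they equal $\frac12-\gamma$, it receives at most $T/8$ expected pulls, so its payoff is at most $T/16$.

By the mean value theorem, some $x\in[3/8,5/8]$ satisfies
$$\sum_{j=1}^3\partial_jf(x,x,x)\ge\frac{3T/8}{2\gamma}=\frac{3T^2}{128R}.$$
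The rest of the argument treats the three positions alike, so assume that $\partial_2f(x,x,x)\ge T^2/(128R)$. Define
$$G(\delta)=f(x+\delta,x+\delta,x)-f(x+\delta,x,x).$$
Then
$$G(0)=0,\qquad G'(0)\ge\frac{T^2}{128R}.\tag{2}$$

**The incentive constraints.** Let
$$r=\sqrt{\ln T/T},\qquad d=\lfloor6\ln T\rfloor,\qquad\delta_0=\frac r{6d}.$$
Then $r\le1/8$, and $\delta_0\ge1/(36\sqrt{T\ln T})\ge\max\{1/T,\,2\ln T/\Lambda\}$.

An agent with means $(x+\delta,x+\delta,x)$ gains $-G(\delta)$ from the list $(1,3,3)$. An agent with means $(x+\delta,x,x)$ gains $G(\delta)$ from the list $(1,1,3)$. Lemma 1 gives
$$|G(\delta)|\le\varepsilon+6\qquad\text{for real }\delta\text{ with }\delta_0\le|\delta|\le r/2.\tag{3}$$

**Approximation by a polynomial of low degree.** Fix the algorithm's random choices and the rivals' reward sequences. The algorithm becomes a binary tree of depth at most $T$ whose internal nodes are pulls of agent 1. A leaf carries a payoff in $[0,T]$, and its probability is a product of factors $z_j$ and $1-z_j$.

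Summing over the leaves and averaging over what was fixed shows that $f$ is a polynomial. It also shows that, for complex arguments,
$$|f(z)|\le T\max_j\big(|z_j|+|1-z_j|\big)^T .$$
If $z_j=u+\mathrm iv$ with $u\in[1/4,3/4]$, then
$$|z_j|+|1-z_j|\le1+\frac{v^2}{2u}+\frac{v^2}{2(1-u)}\le1+3v^2.$$
Hence $|G(\delta)|\le2Te^{3Tr^2}=2T^4$ on the complex disc $|\delta|\le r$.

Let $Q$ be the degree-$d$ Taylor polynomial of $G$ at $0$. By Cauchy's estimates, $|G-Q|\le2T^42^{-d}\le1$ on $|\delta|\le r/2$.

**Bounding the derivative.** Let $M=\max_{[-r/2,r/2]}|Q|$. Bernstein's inequality for a real polynomial of degree at most $d$ states that
$$|Q'(\delta)|\le\frac{dM}{\sqrt{(r/2)^2-\delta^2}}\qquad(|\delta|<r/2).$$
On $[-\delta_0,\delta_0]$ this is at most $3dM/r$. Since $Q(0)=0$, we get $|Q|\le M/2$ on that interval. So $M$ is attained at a point where (3) applies, and $M\le\varepsilon+7$.

Bernstein's inequality at $0$ now gives
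$$G'(0)=Q'(0)\le\frac{2dM}{r}\le12(\varepsilon+7)\sqrt{T\ln T}.$$
Together with (2), this proves the stated inequality. For $\varepsilon=0$ and $R=T/64$ the inequality is false when $T$ is large, which proves the last assertion. ∎

## Appendix D. Proof of Theorem 3

We use the MOSS algorithm. On any $K$ stochastic arms with rewards in $[0,1]$, its expected regret is at most $49\sqrt{KT}$ (Audibert and Bubeck, 2009).

Keep the first $L$ slots of each list. Let $\tau=R/(2T)$, and draw independent offsets $\xi_i$ uniformly from $[0,\tau]$. Run MOSS on all slots, reporting a reward $X$ from agent $i$ as $(X+\xi_i)/2$. Given the offsets, the regret with respect to the shifted means $z_s+\xi_i$ is at most $R_0=98\sqrt{nLT}$. The true regret is therefore at most $R_0+\tau T\le R$.

Fix the means and the rivals' lists, and let $x$ be the best original mean of agent $i$. Let $\Gamma$ be $x+\xi_i$ minus the largest shifted mean of a rival slot. Then $|\Gamma|\le2$, and $\Gamma$ has density at most $1/\tau$. Condition on the offsets.

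- Suppose that $\Gamma<0$. Under any list, each pull of agent $i$ incurs shifted regret at least $|\Gamma|$. So every list has payoff at most $\min\{T,R_0/|\Gamma|\}$.
- Suppose that $\Gamma>0$. Every list has payoff at most $Tx$. Under the truthful list, the rivals receive at most $\min\{T,R_0/\Gamma\}$ expected pulls. The agent also loses at most $R_0$ by being played on its inferior arms. Its truthful payoff is thus at least $Tx-R_0-\min\{T,R_0/\Gamma\}$.

The expected gain is at most
$$R_0+\frac2\tau\int_0^2\min\Big\{T,\frac{R_0}u\Big\}\,du=R_0+\frac{2R_0}\tau\Big(1+\ln\frac{2T}{R_0}\Big)=O\Big(\frac{T^{3/2}\ln T}R\Big).\qquad∎$$

## Appendix E. Proof of Lemma 2

Write
$$\kappa_{ab}=\kappa(\mu_a-\mu_b),\qquad\rho(t)=\sum_c\kappa(t-\mu_c),\qquad r_a=\sum_bw_b\kappa_{ab}\in(0,L].$$
The copies of original $a$ have total weight $w_a/r_a$. So the function $Z_i$ under $w$ and under $\mathbf 1$ is, respectively,
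$$X(\eta)=\sum_a\frac{w_a}{r_a}e^{\eta\mu_a},\qquad X^\circ(\eta)=\sum_a\frac1{\rho(\mu_a)}e^{\eta\mu_a}.$$

### E.1 Concavity

Let $Y=\sum_{j\ne i}Z_j$ and $\chi=q(1-B_{i-1})/n\in[0,q]$. Since $n\ge2$, neither depends on the list or the means of agent $i$. Also $0\le Y'\le Y$.

The terms $\beta_s$ contribute $(q/n)\sum_{s\in S_i}z_s\beta_s=2\sigma\phi_i$ to $V(w)$. Using $X'/(X+Y)=(\ln(X+Y))'-Y'/(X+Y)$ in (1), we obtain
$$V(w)=\sigma\Phi(X)+2\sigma-2\sigma T^{-5}|w|,\tag{4}$$
where
$$\begin{aligned}\Phi(X)={}&(1-q)\Big[\ln\big(X(\tfrac1\sigma)+Y(\tfrac1\sigma)\big)+\ln\frac{X(0)}{X(0)+Y(0)}-\int_0^{1/\sigma}\frac{Y'}{X+Y}\,d\eta\Big]\\&+\chi\ln X(\tfrac1\sigma)+(1+q-\chi)\ln X(0).\end{aligned}$$

Each logarithmic term, and each value of $-Y'/(X+Y)$, is a concave nondecreasing function of one value of $X$. Bounding each by its tangent at $X^\circ$ gives
$$\sigma\Phi(X^\circ)-\sigma\Phi(X)\ge\int(X^\circ-X)\,d\nu .$$
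Here $\nu$ is a nonnegative measure on $[0,1/\sigma]$ that depends on $\mu$ only through $X^\circ$. It consists of:

- an atom at $0$ with mass between $\sigma/X^\circ(0)$ and $2\sigma/X^\circ(0)$;
- an atom at $1/\sigma$ with mass at most $\sigma/X^\circ(1/\sigma)$;
- the density $\sigma(1-q)Y'/(X^\circ+Y)^2$, which is at most $\sigma/X^\circ$.

Define $g(t)=\int e^{\eta t}\,d\nu(\eta)$. The function $g$ is unchanged when the coordinates of $\mu$ are permuted, and $\ln g$ is $(1/\sigma)$-Lipschitz. Since $X^\circ(0)\le L$ and $e^{\eta\mu_a}\le LX^\circ(\eta)$,
$$\sigma/L\le g(\mu_a)\le L(3\sigma+1)\le2L .$$

By (4), we have $V(\mathbf 1)-V(w)\ge W+2\sigma T^{-5}(|w|-l)$, where
$$W=\sum_ag(\mu_a)\Big(\frac1{\rho(\mu_a)}-\frac{w_a}{r_a}\Big).$$
It remains to bound $\mathbb EW$ from below.

### E.2 Exchanging two arms

We have $r_a-w_a\rho(\mu_a)=\sum_b\kappa_{ab}(w_b-w_a)$. Grouping the terms of $W$ in pairs gives
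$$W=\sum_{(a,b):\,w_a<w_b}(w_b-w_a)\,\kappa_{ab}\Big(\frac{g(\mu_a)}{\rho(\mu_a)r_a}-\frac{g(\mu_b)}{\rho(\mu_b)r_b}\Big).$$
For each such pair, define
$$H_{ab}(t)=\frac{g(t)}{\rho(t)\big[w_b+\kappa_{ab}w_a+\sum_{c\ne a,b}w_c\kappa(t-\mu_c)\big]} .$$

This function has three properties.

- It is unchanged when $\mu_a$ and $\mu_b$ are exchanged.
- Its logarithm is $(3/\sigma)$-Lipschitz, because the logarithms of $g$, of $\rho$ and of the bracket are each $(1/\sigma)$-Lipschitz.
- Its values at $\mu_a$ and $\mu_b$ lie in $[\sigma/L^3,\,2L]$, because there both $\rho$ and the bracket lie in $[1,L]$.

The bracket equals $r_b$ at $t=\mu_b$. At $t=\mu_a$ it equals $r_a+(1-\kappa_{ab})(w_b-w_a)$. Therefore
$$W=\sum_{w_a<w_b}(w_b-w_a)(P_{ab}+Q_{ab}),$$
where
$$P_{ab}=\kappa_{ab}(1-\kappa_{ab})\frac{w_b-w_a}{r_a}H_{ab}(\mu_a)\ge0,\qquad Q_{ab}=\kappa_{ab}\big(H_{ab}(\mu_a)-H_{ab}(\mu_b)\big).$$
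The term $Q_{ab}$ changes sign under the exchange, so it has mean zero for a symmetric prior. We show that $P_{ab}$ absorbs it for a balanced prior.

Let $u=|\mu_a-\mu_b|/\sigma$ and $\widetilde Q=Q_{ab}\mathbb 1\{u\le6\ln T\}$. Since $\kappa_{ab}\le2e^{-u}$, we have $Q_{ab}=\widetilde Q+O(T^{-6})$. The negative and positive parts of $\widetilde Q$ satisfy $\widetilde Q_-(\mu)=\widetilde Q_+(\mu^{ab})$. Definition 1 therefore gives
$$\mathbb E\widetilde Q\ge-\mathbb E\big[(e^{\Lambda\sigma u}-1)\widetilde Q_+\big].$$

The Lipschitz property gives $\widetilde Q_+\le\kappa_{ab}H_{ab}(\mu_a)\min\{1,3u\}$. Moreover $\Lambda\sigma\le1/(72L\ln T)$. For $u\le6\ln T$ it follows that
$$(e^{\Lambda\sigma u}-1)\min\{1,3u\}\le\frac{u\min\{1,3u\}}{36L\ln T}\le\frac{\min\{1,u^2\}}{6L}\le\frac{1-\kappa_{ab}}{2L}.$$
The last step uses $\cosh u\ge1+u^2/2$. Since $(w_b-w_a)/r_a\ge1/L$, we conclude that $(e^{\Lambda\sigma u}-1)\widetilde Q_+\le P_{ab}/2$. Hence
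$$\mathbb EW\ge\frac12\,\mathbb E\sum_{w_a<w_b}(w_b-w_a)P_{ab}-O(T^{-6}).\tag{5}$$
This proves the first assertion of the lemma.

Now suppose that $w_a=0$. Since $\sum_bw_b^2\kappa_{ab}\ge r_a$, the pairs $(a,b)$ contribute at least
$$\frac\sigma{L^3}\min_{b\ne a}(1-\kappa_{ab})$$
to the sum in (5). For a nondegenerate prior, this minimum is at least $1/(3T^2\sigma^2)$ with probability at least $T^{-2}$. The first term of (5) is then at least $T^{-4}/(6L^3\sigma)\ge T^{-4}$. ∎

## Appendix F. Proof of Lemma 3

Let $\Delta_s=\max_{s'}z_{s'}-z_s$. The algorithm has four steps, which we describe together with their analysis.

**Step 1: estimate the gaps coarsely.** Let $J=\lfloor\log_2(1/\sigma)\rfloor$ and $\gamma_j=2^{J-j}\sigma$. Initially all slots are active. In stage $j=0,\dots,J$, take $\lceil64\ln T/\gamma_j^2\rceil$ fresh samples of each active slot. Deactivate the slots whose sample mean is more than $\gamma_j$ below the largest sample mean of that stage.

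Let $h_s\in[\sigma,1]$ be the value of $\gamma_j$ at the last stage in which $s$ was sampled. Let $s_0$ be a slot that remains active, so that $h_{s_0}=\sigma$. Slot $s$ has been pulled $c_s=O(\ln T/h_s^2)$ times.

By Hoeffding's inequality, with probability at least $1-T^{-7}$ every sample mean in every stage $j$ is accurate to within $\gamma_j/4$. On this event a best slot is never deactivated. A slot that survives stage $j$ has gap at most $3\gamma_j/2$, and a slot deactivated there has gap at least $\gamma_j/2$. As $\gamma_0>1/2$, we obtain
$$\Delta_s\le3h_s\ \text{ for all }s,\qquad\Delta_s\ge h_s/2\ \text{ whenever }h_s>\sigma.\tag{6}$$
The complementary event changes expected pull counts by at most $T^{-6}$. From now on we condition on an outcome of Step 1 that satisfies (6).

**Step 2: draw a component of (1).** With probability $q$, choose the transfer rule and let $A$ be the set of all slots. Otherwise draw $\eta$ uniformly from $[0,1/\sigma]$, choose the rule $p^\eta$, and let
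$$A=\{s:\eta h_s\le24\ln T\}.$$
Let $\pi$ be the chosen rule computed as though only the slots of $A$ had been listed, with $\pi_s=0$ outside $A$. It is a known function of the means of the slots in $A$.

We claim that $\pi(z)=p^\eta+O(T^{-6})$ in the second case. Write both rules with unnormalized weights $\theta_se^{-\eta\Delta_s}$. Each normalizer is at least $1/L$, because a best slot belongs to $A$. By (6), every slot outside $A$ has $\eta\Delta_s>12\ln T$.

A slot with $\eta\Delta_s>6\ln T$ has weight at most $T^{-6}$ in both rules. Any other slot has a mean at distance at least $6\sigma\ln T$ from all means outside $A$, so its $\theta_s$ changes by $O(T^{-6})$. This proves the claim. Averaging over the draw gives
$$\mathbb E[\pi(z)]=p+O(T^{-6}).\tag{7}$$

Let $E_s$ be the event that a rule $p^\eta$ with $\eta h_s\le1$ is chosen. Then $\Pr[E_s]=(1-q)\sigma/h_s$. On $E_s$ we have $s\in A$ and, by (6), $\pi_s(z)\ge e^{-3}/(nL^2)$. Under the transfer rule every coordinate is at least $1/(16nL^3)$. Since $E_{s_0}$ occurs whenever the transfer rule is not chosen, there is a constant $c_0>0$ such that
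$$\pi_s(z)\ge c_0\quad\text{whenever }E_s\text{ occurs or }s=s_0.\tag{8}$$

**Step 3: estimate the chosen rule with negligible bias.** Let $r=c\sigma$ for a small constant $c>0$. Suppose that each mean is moved by a complex number of modulus at most $r$.

Each value of $\kappa$ is then multiplied by $1+O(c)$, because $\tanh$ is bounded on the strip $|\mathrm{Im}\,t|\le1$. The same holds for each $e^{\eta z_s}$ and each $1/z_s$. This property is preserved by products, quotients, and sums or integrals of terms that are positive at $z$. It also holds for $\phi_i$ and $1-B_i$, which are at least $1/2$ at $z$ and change by $O(c)$.

We can therefore fix $c=c(n,L)$ so that $\pi$ is holomorphic on the polydisc $\|\zeta-z\|_\infty\le r$ and satisfies there
$$|\pi_s(\zeta)-\pi_s(z)|\le\pi_s(z)/10.\tag{9}$$

Let $d=\lceil6\ln T\rceil$. Take $d+1$ independent batches, each with $\lceil1600\ln T/r^2\rceil$ pulls of every slot in $A$. This uses $m=O(T/\ln^2T)$ pulls per slot of $A$. Let $\hat z^0,\dots,\hat z^d$ be the vectors of batch means, and compute
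$$\hat\pi=\sum_{k=0}^d\frac1{k!}\,D^k\pi(\hat z^0)\big[\hat z^1-\hat z^0,\dots,\hat z^k-\hat z^0\big].$$
Call the batches *good* if each is within $r/20$ of the true means in every coordinate. By Hoeffding's inequality, a given batch fails this test with probability $O(T^{-8})$. So the batches are good with probability at least $1-T^{-7}$.

Assume that they are good. Take $k\ge1$ vectors with $\|v_j\|_\infty\le r/10$. The point $\hat z^0+\sum_jt_jv_j$ stays in the polydisc when every $|t_j|\le9/k$. Cauchy's estimate in $t_1,\dots,t_k$, together with (9), gives
$$\frac1{k!}\big|D^k\pi_s(\hat z^0)[v_1,\dots,v_k]\big|\le\frac{\pi_s(z)}{10}\cdot\frac{(k/9)^k}{k!}\le\frac{\pi_s(z)}{10}\,3^{-k}.\tag{10}$$
Hence $\hat\pi_s\ge\pi_s(z)/2$. Also $\sum_s\hat\pi_s=1$, because $\sum_s\pi_s$ is identically $1$.

Conditioned on being good, the batches are still i.i.d. Their common mean $z'$ satisfies $\|z'-z\|_\infty=O(T^{-8})$ on $A$. By multilinearity, the expectation of $\hat\pi$ given $\hat z^0$ is the degree-$d$ Taylor polynomial of $\pi$ at $\hat z^0$, evaluated at $z'$. By (10), this is within $3^{-d}\le T^{-6}$ of $\pi(z')$. Finally, (9) and Cauchy's estimate give $\pi(z')=\pi(z)+O(T^{-8}/r)$. Thus
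$$\mathbb E[\hat\pi\mid\text{Step 2, good batches}]=\pi(z)+O(T^{-6}).\tag{11}$$

**Step 4: cancel the exploration.** The expected number of pulls of $s$ so far, given Step 1, is
$$e_s=c_s+m\Pr[s\in A].$$
The algorithm can compute this number from the outcome of Step 1. We have $\Pr[s\in A]\le q+24\sigma\ln T/h_s$. Using $\sigma\le h_s\le1$ and $T\sigma^2=\ln^4T$, we get
$$e_s=O\Big(\frac{T\sigma}{h_s\ln T}\Big).$$
Define the debit
$$x_s=\frac{e_s\,\mathbb 1\{E_s\}}{\Pr[E_s]}.$$
It satisfies $\mathbb Ex_s=e_s$ and $x_s=O(T/\ln T)$. Let $N$ be the number of rounds used so far. Then $\mathbb EN=\sum_se_s$, and always $N=O(T/\ln^2T)<T$. Set
$$y_s=T\hat\pi_s-x_s+\mathbb 1\{s=s_0\}\Big(\sum_{s'}x_{s'}-N\Big).$$

With good batches, $\sum_sy_s=T-N$. Moreover $y_s\ge0$ for every $s$. Indeed, $y_s$ differs from $T\hat\pi_s\ge0$ only if $E_s$ occurs or $s=s_0$. In those cases $T\hat\pi_s\ge c_0T/2$ by (8), while the correction is $O(T/\ln T)$.

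The algorithm draws a slot with probabilities $y_s/(T-N)$ and pulls it in all remaining rounds. If these numbers are undefined or do not form a probability vector, it pulls $s_0$ instead.

Bad batches have probability at most $T^{-7}$, and all pull counts and debits are $O(T)$. By (7) and (11), the expected total number of pulls of $s$ is therefore
$$e_s+Tp_s-\mathbb Ex_s+\mathbb 1\{s=s_0\}\Big(\sum_{s'}\mathbb Ex_{s'}-\mathbb EN\Big)+O(T^{-5})=Tp_s+O(T^{-5}).$$
This holds for every outcome of Step 1 that satisfies (6), which proves the lemma. ∎
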